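# The Instance-Wise Sample Complexity of Max-Quantile Grouped Infinite-Arm Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lau, Ling, Shrivastava and Scarlett (2023) studied how many pulls are needed to select, among $K$ groups of infinitely many arms, one whose reservoir of mean rewards has the largest $(1-\alpha)$-quantile. They found the worst-case answer up to logarithmic factors and left the instance-wise answer open. We give an explicit functional $H$ of the reservoirs, and an algorithm with error probability $\delta$ that uses $O(H\log\frac1\delta)+\widetilde O(KH)$ pulls in expectation, where the second term does not depend on $\delta$. For Gaussian rewards, and for Bernoulli rewards bounded away from $0$ and $1$, every algorithm needs $\Omega(H\log\frac1\delta)$ pulls on every instance. The reservoirs are arbitrary, and the tolerances $\epsilon$ and $\Delta$ may be zero. For reservoirs with densities bounded above and below, the cost of a group with gap $g$ falls from at least $g^{-3}\log^2\frac1\delta$ to the optimal $g^{-2}\log^2\frac eg\,\log\frac1\delta$. We also show that the worst-case complexity is $\Theta\big(\frac{K\alpha(1-\alpha)}{\epsilon^2\Delta^2}\log\frac1\delta\big)$.

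## 1 Introduction

Suppose that several large populations are to be compared by their medians, and that each individual can only be measured with noise. A learner must divide its effort among the populations. Within each one, it must also choose between drawing new individuals and measuring old ones again. Lau et al. (2023) formalized this task as the max-quantile grouped infinite-arm bandit problem.

Their algorithms draw a finite sample of arms from each group and locate its quantile by successive elimination. They obtained an instance-dependent upper bound, and identified an instance-dependent lower bound as the main remaining question.

We determine the instance-wise complexity up to a constant factor and an additive term that does not depend on the confidence level. It can be polynomially smaller than their upper bound. The reason is that the quantile of a large sample never has to be located. It suffices to classify many arms coarsely and to correct the resulting bias using successively fewer arms.

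### 1.1 Related Work

**Finite-arm settings.** We use median elimination (Even-Dar et al., 2006), change of measure (Kaufmann et al., 2016), and the explore-then-verify scheme of Karnin (2016). Degenne and Koolen (2019) treat problems with several correct answers asymptotically. One ingredient of our complexity is a form of the gap entropy of Chen and Li (2016), whose role in best-arm identification was developed by Chen et al. (2017) and settled by Aronow et al. (2026).

**Infinite-arm settings.** The closest work is Lau et al. (2023), whose bounds are, to our knowledge, the best available for this problem. For fixed $\alpha$ and $\delta<\epsilon$, their worst-case upper bound is
$$O\Big(\frac{K}{\epsilon^2\Delta^2}\Big(\log^2\frac K\delta+\log\frac K\delta\log\log\frac1\Delta\Big)\Big).$$
Their lower bound is $\Omega(K/(\epsilon^2\Delta^2))$ for $\alpha=\frac12$ and constant $\delta$. Aziz et al. (2018) and Gong and Sellke (2023) seek one good arm in a single reservoir, and Wang et al. (2022) estimate functionals of a regular reservoir. Lee and Valiant (2021) find the minimax cost of estimating the fraction of positive coins when the biases avoid a known gap. We use their reduction of adaptive algorithms to single-arm stopping rules, and their idea of filtering arms before estimating a small fraction.

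**Nested simulation.** Our tests are multilevel Monte Carlo estimators (Giles, 2008), written as betting products (see Waudby-Smith and Ramdas, 2024). Under a bounded-density condition, Giles and Haji-Ali (2019) estimate the probability that a conditional mean exceeds a threshold to accuracy $g$ at cost $O(g^{-2}\log^2\frac1g)$. This is the precedent for the upper bound in Corollary 7. Multiscale alternatives for adaptive lower bounds appear in Nguyen (2026), who credits earlier preprints of Dewasurendra. These results concern estimation for one population over a class of laws, whereas ours concern selection on each individual instance.

## 2 Problem Setup and Contributions

**Groups and arms.** There is a set $\mathcal G$ of $K\ge2$ groups. Group $G$ has an unknown reservoir distribution $F_G$ on $[0,1]$, with quantile function $Q_G(p)=\inf\{z:F_G(z)\ge p\}$. We set $Q_G(p)=-\infty$ for $p\le0$ and $Q_G(p)=\infty$ for $p\ge1$. A new arm from $G$ has a hidden uniform *index* $J\in(0,1)$ and mean $\mu=Q_G(J)$. Its rewards are i.i.d. from a law determined by $\mu$. Drawing arms is free, and $\tau$ denotes the total number of pulls.

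**Goal.** Fix $\alpha\in(0,1)$ and let $\bar\alpha=\min\{\alpha,1-\alpha\}$. Fix $\epsilon\in[0,\bar\alpha)$ and $\Delta\in[0,1)$, and write $q_\pm=1-\alpha\pm\epsilon$ and $\xi=\bar\alpha-\epsilon$. A group $G$ is a correct answer if
$$Q_G(q_+)\ge\max_{G'}Q_{G'}(q_-)-\Delta. \tag{1}$$
An algorithm is *$\delta$-correct* if, on every instance, it returns an incorrect answer with probability at most $\delta$.

The letters $c,C$ denote positive universal constants that may change between occurrences. A number is *dyadic* if it belongs to $\{1,\frac12,\frac14,\dots\}$.

**The cost of a threshold claim.** Consider one reservoir $F$, a level $q\in(0,1)$ and a threshold $x\in[0,1)$. We define a cost for establishing that $F(x)>q$.

Let $\Lambda(y)=\lfloor\log_2(1/|y|)\rfloor$, with $\Lambda(0)=\infty$. For an integer $L\ge0$, put
$$\Gamma_L=\min_{\pi}\ \mathbb E_{\mu\sim F}\Big[4^{l}\log\frac e{\pi_l}\Big],\qquad l=\Lambda(\mu-x)\wedge L, \tag{2}$$
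where $\pi_0,\dots,\pi_L\ge0$ have sum at most one. The minimizer has $\pi_i\propto4^i\,\mathbb P(l=i)$. Write $\Gamma(s)=\Gamma_{\Lambda(s)}$ for $s\in(0,1]$, and $\Gamma(\infty)=0$. This is the average cost of comparing a random arm with $x$ at resolution $s$. Next, let
$$d(u)=x-Q(q+u),\qquad r(u)=\max\{d(-u),-d(u)\},\qquad A(\beta)=\sum_{\text{dyadic }u\ge\beta}\sqrt{u\,\Gamma(r(u))}.$$
The terms with $u\ge\bar q:=\min\{q,1-q\}$ vanish. Define
$$\Phi(\beta,w)=\frac1{d(w)^2}+\frac{\Gamma(d(w))}{w\log(ew/\beta)}+\frac{\Gamma(d(-\beta))}{\beta}+\frac{A(\beta)^2}{\beta^2}, \tag{3}$$
$$h(F,q,x)=\inf\{\Phi(\beta,w):\ \beta\text{ dyadic},\ w\ge\beta,\ d(w)>0\}\in[1,\infty]. \tag{4}$$
For $x\ge1$ the claim is trivially true, and we set $h=0$.

The last term of (3) pays for counting the arms up to index $q$ with accuracy $\beta$. The third pays for checking that they lie below $x$. The first two pay for finding enough further arms below $x$ to cover the counting error.

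**The complexity of an instance.** Let $\check F_G$ be the law of $1-\mu$ under $F_G$. A group $G$ satisfies (1) whenever, for some $x$,
$$\check F_G(1-x+\Delta)>1-q_+\qquad\text{and}\qquad F_{G'}(x)>q_-\ \text{ for all }G'\ne G. \tag{5}$$
Indeed, these claims give $Q_G(q_+)\ge x-\Delta$ and $Q_{G'}(q_-)\le x$. With $h_G^\uparrow(x)=h(\check F_G,1-q_+,1-x+\Delta)$ and $h_G^\downarrow(x)=h(F_G,q_-,x)$, define
$$H=\min_{G\in\mathcal G}\ \inf_{x\in[0,1]}\Big\{h_G^\uparrow(x)+\sum_{G'\ne G}h_{G'}^\downarrow(x)\Big\}\ \ge1. \tag{6}$$
We consider instances with $H<\infty$. When $\epsilon,\Delta>0$, every instance has this property.

**Summary of contributions.**

- We give one algorithm, which knows nothing about the reservoirs, with $\mathbb E[\tau]\le CH\log\frac1\delta+\widetilde O(KH)$. For exact identification, the factor $K$ can be removed (Theorem 3).
- We prove that $\mathbb E[\tau]\ge cH\log\frac1\delta$ on every instance and for all $\delta\le0.01$, even when several answers are correct (Theorem 5).
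- We determine the worst-case complexity up to constants, jointly in $K,\alpha,\epsilon,\Delta$ and $\delta$ (Theorem 4 and Corollary 6).
- We evaluate $H$ for reservoirs with bounded densities, where the earlier instance-dependent bounds turn out to be polynomially loose (Corollary 7).

## 3 Algorithm and Upper Bound

**Assumption 1.** The reward $X$ of an arm with mean $\mu$ satisfies $\mathbb E[e^{\lambda(X-\mu)}]\le e^{\lambda^2/2}$ for all real $\lambda$.

### 3.1 Description of the Algorithm

The algorithm searches for cheap tests of the claims (5), and then repeats those tests on fresh arms. Claims about $\check F_G$ are handled by replacing each reward $X$ with $1-X$. The search uses the following subroutine, constructed in Appendices A and B.

**Lemma 1 (Pilot).** *Let $x\in[0,1)$, and let $R\ge12$ and $t\ge1$ be integers with $\max\{t,1/q\}\le e^R$. There is a procedure* Pilot *with budget $t$ that uses at most $CtR^{12}$ pulls and either fails or returns a test. Any returned test uses at most $tR$ pulls, and accepts with probability at most $e^{-R}$ under every reservoir with $F(x)\le q$. With probability at least $1-e^{-3R}$, both of the following hold:*

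1. *If a test is returned, it accepts with probability at least $\frac14$ under the true reservoir.*
2. *If $t\ge C\,h(F,q,x)$, a test is returned.*

**Algorithm 1.** For $T=2,4,8,\dots$, set $R=12+\lceil\log(KT/\xi)\rceil$ and perform the following round.

1. For each candidate group $G_0$:
   - To *scan* a point $x$, go through the budgets $t=1,2,4,\dots$. At each budget, call Pilot for the claim $F_G(x)>q_-$ on every $G\ne G_0$ that still lacks a test. The scan succeeds when all these groups have tests. It fails if the budgets of its calls would sum to more than $T$.
   - Bisect the grid $\{-\frac1T,0,\frac1T,\dots,1\}$ using scans, counting $-\frac1T$ as a failure and $1$ as a success. This gives a successful point $\hat x$ whose predecessor failed.
   - If $\hat x>\Delta$, call Pilot with budget $T$ for the first claim of (5) at $(G_0,\hat x)$.
2. Take the first candidate, if any, that has tests for all its nontrivial claims. Run each of these tests $n=\lceil100R+16R^{-1}\log(T/\delta)\rceil$ times. Return the candidate if every test accepts at least $n/8$ times.

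In the *single-search variant*, step 1 is performed once, with no designated candidate. A scan then involves all groups and succeeds as soon as only one lacks a test. The group left over at $\hat x$ becomes $G_0$, chosen arbitrarily if $\hat x=1$.

### 3.2 Correctness

**Theorem 2.** *Under Assumption 1, both versions of Algorithm 1 are $\delta$-correct.*

*Proof.* Condition on the history up to step 2 of a round. If the candidate is incorrect, one of its claims (5) is false. The test of that claim accepts at least $n/8$ times with probability at most $2^ne^{-Rn/8}\le e^{-Rn/16}\le\delta/T$. Summing over $T$ gives the result. ∎

### 3.3 Number of Arm Pulls

Let $H^\circ$ be defined as in (6), with the extra constraint $F_G(x)\le q_-$.

**Theorem 3 (Instance-Dependent Upper Bound).** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathbb E[\tau]\le CH\log\frac1\delta+CKH\log^{13}\frac{KH}\xi .$$
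*The single-search variant satisfies*
$$\mathbb E[\tau]\le CH^\circ\log\frac1\delta+CH^\circ\log^{13}\frac{KH^\circ}\xi ,$$
*and $H^\circ=H$ when $\epsilon=\Delta=0$.*

The proof is in Appendix B. We have not optimized the constants or the exponent $13$.

### 3.4 A Worst-Case Bound Without Extra Logarithms

A separate procedure, given in Appendix C, attains the optimal worst-case rate with no additive term.

**Theorem 4 (Worst-Case Upper Bound).** *Under Assumption 1, for $\epsilon,\Delta>0$, there is a $\delta$-correct algorithm that always returns an answer within $\frac{CK\bar\alpha}{\epsilon^2\Delta^2}\log\frac2\delta$ pulls.*

Interleaving this procedure with both versions of Algorithm 1, each at confidence $\delta/3$, gives a single algorithm with all three guarantees.

## 4 Lower Bounds

A lower bound requires the rewards to be noisy.

**Assumption 2.** There are $\kappa\ge1$ and a $\kappa$-Lipschitz function $\phi$ on $[0,1]$ such that a reward of mean $\mu$ can be generated by a fixed randomized map from a sample of $N(\phi(\mu),1)$.

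Unit-variance Gaussian rewards satisfy both assumptions. So do Bernoulli rewards with success probabilities in $[\frac14,\frac34]$, after the rescaling $X\mapsto2X-\frac12$, since they arise by thresholding a Gaussian. Other compact subintervals of $(0,1)$ change only the constants. Constants in the lower bounds may depend on $\kappa$.

**Theorem 5 (Instance-Dependent Lower Bound).** *Under Assumption 2, for $\delta\le0.01$, every $\delta$-correct algorithm satisfies*
$$\mathbb E[\tau]\ge cH\log\frac1\delta$$
*on every instance. Moreover, $\mathbb P(\tau\le t)\ge0.8$ implies $t\ge cH\log\frac1\delta$.*

The proof, in Appendix D, moves reservoir mass across the threshold at many scales simultaneously. We show that the information obtained from an arm and the cost of pulling it are both governed by $\Gamma$ at the resolution that the arm reaches. To handle several correct answers, we lower all groups but one in a single alternative instance.

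**Corollary 6 (Worst-Case Lower Bound).** *In the setting of Theorem 5, let $0<\epsilon\le\bar\alpha/8$ and $0<\Delta\le\frac18$. Some instance requires $\mathbb E[\tau]\ge\frac{cK\bar\alpha}{\epsilon^2\Delta^2}\log\frac1\delta$.*

**Corollary 7 (Bounded Densities).** *Suppose that every reservoir has a density on $[0,1]$ with values in $[1/D,D]$, and that $\epsilon+\Delta$ is small enough in terms of $\alpha$ and $D$. Let $G^*$ maximize $Q_G(1-\alpha)$, and suppose that $g_G=Q_{G^*}(1-\alpha)-Q_G(1-\alpha)+\epsilon+\Delta$ is positive for $G\ne G^*$. Then, with constants depending on $\alpha$ and $D$,*
$$H\asymp\sum_{G\ne G^*}\frac{\log^2(e/g_G)}{g_G^2}.$$

Appendix E proves both corollaries and compares Corollary 7 with the earlier bounds.

## 5 Conclusion

The quantity (6) is the instance-wise coefficient of $\log\frac1\delta$ for max-quantile grouped infinite-arm bandits, up to a constant factor. The exact constant and the optimal additive term remain open. Our guarantees concern the number of pulls only. Pilot searches a family of $\exp(O(R^3))$ tests, and a more efficient search would be useful.

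## References

- P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- M. Aziz, J. Anderton, E. Kaufmann and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. *ALT*, 2018.
- L. Chen and J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.
- L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.
- R. Degenne and W. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertainty Quantification*, 2019.
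- X.-Y. Gong and M. Sellke. Asymptotically optimal quantile pure exploration for infinite-armed bandits. *NeurIPS*, 2023.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- I. Lau, Y. H. Ling, M. Shrivastava and J. Scarlett. Max-quantile grouped infinite-arm bandits. *ALT*, 2023. arXiv:2210.01295.
- J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
- S. P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848, 2026.
- Y. Wang, T. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.
- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

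## Appendix A. Tests for a Threshold Claim

Fix $F$, $q$ and $x\in[0,1)$, and write $y=\mu-x$ and $h=h(F,q,x)$.

**Lemma 8.** *For $n\le L$, we have $1\le\Gamma_n\le\Gamma_L\le2\cdot4^{L-n}\Gamma_n$. Also, $\Gamma(s)\ge\mathbb P(|y|\le s)/(4s^2)$.*

*Proof.* Clearly $\Gamma_0=1$. Merging the weights $\pi_n,\dots,\pi_L$ proves monotonicity. For the upper bound, split $\pi_n$ into the weights $\pi_n2^{l-L-1}$ for $n\le l\le L$, and use $4^l(1+(L-l+1)\log2)\le2\cdot4^L$. The last claim follows from $4^{\Lambda(s)}\ge1/(4s^2)$. ∎

### A.1 Sieves

Let $c_0=10^{-3}$. A *left sieve* has the following parameters:

- an integer precision $L\ge0$, with $s=2^{-L}$;
- an anchor $a\in\{x+is:i=-8,\dots,8\}$;
- integers $t_0,\dots,t_L$ with $\sum_l\exp(-t_l4^{-l}/2)\le c_0/2$;
- an integer $I\ge1$, with $\eta=\exp(-2^I)$.

It processes one arm in two phases, using fresh pulls at every stage.

*Screening.* For $l=0,\dots,L$, pull $t_l$ times and drop the arm if the average exceeds $a+2^{-l}$. An arm that survives this phase is *screened*.

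*Confirmation.* For $i=1,\dots,I$, pull $C_12^i4^L$ times and drop the arm if the average exceeds $b_i=a+\frac s2(1-2^{-i/4})$. An arm that survives both phases *passes*.

A *right sieve* is the mirror image about $a$, and the results below apply to it by symmetry.

**Lemma 9.** *For a large enough integer $C_1$, the following hold conditionally on $\mu$.*

1. *If $\mu\le a$, the arm passes with probability at least $1-c_0$.*
2. *If $\mu\ge a+s$, a screened arm passes with probability at most $\eta$.*
3. *Confirmation uses at most $C4^L\big(\mathbb P(\text{screened})+2^I\,\mathbb P(\text{pass})\big)$ pulls in expectation.*

*Proof.* At confirmation stage $i$, a one-sided deviation of $(b_{i+1}-b_i)/2$ has probability at most $e_i=\exp(-cC_12^{i/2})$. Choose $C_1\ge8$ so that $\sum_i2^ie_i\le c_0/2$. A union bound gives part 1, and the last stage alone gives part 2.

Let $v_i$ be the probability that a screened arm survives $i$ confirmation stages. If $\mu\ge(b_i+b_{i+1})/2$, then $v_i\le e_i$. Otherwise each later stage $i'$ drops the arm with probability at most $e_{i'}$, so $v_I\ge v_i/2$. Thus $v_i\le e_i+2v_I$ in both cases. Summing the costs $C_12^i4^Lv_{i-1}$ gives part 3. ∎

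**Lemma 10.** *For every $L$ there is a choice of $t_l\le C(L+1)4^l$, depending on $F$, with the following property. Draw an arm from $F$, and apply the sieve on an event determined by earlier pulls. Let $p$ be the probability that the sieve is applied and passed. Then*
$$\mathbb P(\mu>a,\ \text{screened})\le C4^{-L}\Gamma_L,\qquad\mathbb E[\text{pulls}]\le C(\Gamma_L+2^I4^Lp).$$

*Proof.* Let $\pi$ attain (2), and set
$$\tilde\pi_l=\tfrac16\Big(2^{l-L}+\sum_{l'}2^{-|l-l'|}\pi_{l'}\Big),\qquad t_l=\Big\lceil2\cdot4^l\log\frac2{c_0\tilde\pi_l}\Big\rceil .$$
Since $\sum_l\tilde\pi_l\le1$, this choice is admissible. It satisfies $t_l\le C(L-l+1)4^l$, so $\sum_lt_l\le C4^L$.

Fix $\mu>a$ and let $k=\Lambda(y)\wedge L$. If $k\le L-5$, then $|y|>2^{-k-1}\ge2|a-x|$, and hence $\mu-a>2^{-k-2}$. Each stage $l\ge k+3$ is then survived with probability at most $c_0$. Consequently, for every value of $k$, the arm survives through stage $l$ with probability at most $C16^{k-l}$.

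Also, $t_l\le C4^l(\log(e/\pi_k)+|l-k|)$. Screening therefore costs at most $C4^k\log(e/\pi_k)$ in expectation, and succeeds with probability at most $C4^{k-L}$. Averaging over $\mu>a$ and applying Lemma 9(3) handles these arms.

An arm with $\mu\le a$ costs at most $C2^I4^L$. By Lemma 9(1), the probability that the sieve is applied to such an arm is at most $2p$. ∎

We say that this sieve is *tuned to $u$* if $I$ is the least positive integer with $C4^{-L}\Gamma_L\eta\le u$, where $C$ is the constant in Lemma 10. A tuned sieve satisfies
$$\mathbb P(\mu\ge a+s,\ \text{pass})\le u,\qquad2^I\le C\log(e+4^{-L}\Gamma_L/u). \tag{7}$$
If in addition $p=O(u)$ and $4^Lu=O(\Gamma_L)$, its expected cost is $O(\Gamma_L)$.

### A.2 The Family of Tests

A *chain* consists of a constant label $Y_0\in\{0,1\}$ and $m$ sieves, which produce labels $Y_1,\dots,Y_m$ for one arm. A left sieve is applied only when the current label is $0$, and a right sieve only when it is $1$. Passing a sieve flips the label.

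Sieve $m$ must be a left sieve with anchor $x-s$. Either sieve $m-1$ is a right sieve with anchor $x$, or $m=1$ and $Y_0=0$. With $\eta$ taken from sieve $m$, define $D_k=Y_k-Y_{k-1}$ for $k\le m-2$, and
$$D_{m-1}=\frac{Y_{m-1}-Y_{m-2}}{1-c_0},\qquad D_m=Y_m-Y_{m-1}-\eta\,\mathbf 1\{\text{screened in sieve }m\}.$$

A *test* consists of a chain and positive integers $\lambda,n_1,\dots,n_m$, with $n_k\ge4\lambda$ for $k<m$ and $n_m\ge2\lambda\eta$. For each $k$, it runs the first $k$ steps of the chain on $n_k$ new arms, obtaining copies $D_{k,i}$ of $D_k$. It accepts if
$$S:=\lambda(Y_0-q)+\sum_{k=1}^m\sum_{i=1}^{n_k}\log\Big(1+\frac{\lambda D_{k,i}}{n_k}\Big)\ge R .$$

Let $\mathcal T_R$ be the family of tests in which $m$ and all the values $L$, $2^I$ and $t_l4^{-l}$ are at most $C_2R$, and $\lambda,n_k\le e^{C_2R}$. Here $C_2$ is a large constant. Then $\log|\mathcal T_R|\le CR^3$.

**Lemma 11.** *If $F(x)\le q$, every test accepts with probability at most $e^{-R}$.*

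*Proof.* The variable $Z=Y_0+\sum_kD_k$ is at most $Y_m\le1$. For $\mu>x$, Lemma 9 gives $\mathbb E[D_m\mid\mu]\le0$ and, when $m\ge2$, $\mathbb E[Y_{m-2}+D_{m-1}\mid\mu]\le0$. Hence $\mathbb E Z\le F(x)\le q$. By independence, $\mathbb Ee^S\le\exp(\lambda(\mathbb EZ-q))\le1$, and Markov's inequality applies. ∎

### A.3 Existence of an Efficient Test

**Proposition 12.** *Let $R\ge\log\max\{e,h,1/q\}$ be an integer. Some test in $\mathcal T_R$ accepts within $C_3hR$ pulls with probability at least $0.9$ under $F$. Its precisions $L_k$ satisfy*
$$\sum_kn_k\max_{k'\le k}\Gamma_{L_{k'}}\le C_3hR. \tag{8}$$

*Proof.* **Step 1: choice of $\beta$ and $w$.** Start with a pair for which $\Phi(\beta,w)\le2h$. Call a dyadic $u\in[\beta,\bar q)$ *narrow* if $Q(q+u)-Q(q-u)<r(u)/2$. A narrow $u$ has $r(u)=d(-u)$ and $d(u)>r(u)/2$. Since $\mathbb P(|y|\le r(u))\ge2u$, Lemma 8 gives $\Phi(u,u)\le CA(u)^2/u^2\le Ch$.

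If a narrow $u$ exists, replace $(\beta,w)$ by $(u,u)$ for the largest one. Now $\Phi:=\Phi(\beta,w)\le Ch$, and no $u>\beta$ is narrow. The third term of (3) shows that $\beta\ge\min\{q,1/\Phi\}$, so $\ell:=\log(ew/\beta)\le CR$.

Put $\lambda=4R/\beta$, and let $B$ be a large universal constant. In Steps 3 and 4, only the constants in bounds on cost and on $2^I$ depend on $B$.

**Step 2: the first $m-1$ sieves.** Let $Y_0=\mathbf 1\{q>\frac12\}$. The *error* of a label $Y$ is $\mathbb P(Y\ne\mathbf 1\{J\le q\})$, which is initially $\bar q$.

Go through the dyadic $u\in(\beta,\bar q)$ in decreasing order. Set $L=\Lambda(r(u))+3$. Since $u$ is not narrow, there are admissible anchors $a$ and $a+s$ with $[a,a+s]\subseteq[Q(q-u),Q(q+u)]$. Append a left sieve at $a$ and a right sieve at $a+s$, both tuned to $u$.

Indices within $u$ of $q$ have mass $2u$. By Lemma 9(1) and (7), an error $e$ before these two sieves becomes at most $c_0e+4u$. By induction, the error is at most $10u$ before level $u$ and at most $5u$ after it. Each of the two sieves flips the label with probability at most $14u$. Lemma 8 gives $4^Lu=O(\Gamma_L)$, so each costs $O(\Gamma(r(u)))$. After all levels, the error is at most $10\beta$. This also holds if there are no levels.

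If $\beta<q$, let sieve $m-1$ be a right sieve at $x$ with $L=\Lambda(d(-\beta))+1$, tuned to $\beta$. Indices up to $q-\beta$ have $\mu\le x-s$. Hence this sieve flips the label with probability at most $12\beta$ and leaves error at most $12\beta$. It costs $O(\Gamma(d(-\beta)))$, because $\mathbb P(|y|\le d(-\beta))\ge\beta$.

If $\beta\ge q$, then $q+w<1$ forces $q<\frac12$. In this case $Y_0=0$, there are no levels, and we take $m=1$. In both cases, $\zeta:=q-\mathbb EY_{m-1}$ satisfies $|\zeta|\le12\beta$.

**Step 3: their sample sizes.** With sums running over the levels, let $K_u=\sum_{u'\ge u}\Gamma(r(u'))$ and $\tilde A=\sum_u\sqrt{uK_u}$. Subadditivity of the square root and a geometric sum give $\tilde A\le4A(\beta)$. For both sieves at level $u$, take
$$n_k=\big\lceil B\lambda\tilde A\beta^{-1}\sqrt{u/K_u}\big\rceil\ge B\lambda ,$$
and take $n_{m-1}=\lceil B\lambda\rceil$. Since $K_u\le\tilde A^2/\beta$, the expected cost of all terms with $k<m$ is at most
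$$C\lambda\big(\tilde A^2/\beta+\Gamma(d(-\beta))\big)\le CR\Phi .$$
Moreover, $V:=\lambda^2\sum_{k<m}\mathbb E[D_k^2]/n_k\le C\lambda\beta/B$.

Let $S_1$ be $S$ without the terms $k=m$. For $|t|\le\frac12$ we have $\log(1+t)\ge t-t^2$ and $|\log(1+t)|\le2|t|$. Hence $\mathbb ES_1\ge-\lambda(\zeta+0.013\beta)-V$ and $\operatorname{Var}S_1\le4V$. For large $B$, Chebyshev's inequality gives
$$\mathbb P\big(S_1\ge-\lambda(\zeta+\beta/10)\big)\ge0.99. \tag{9}$$

**Step 4: the last sieve.** Take $L=\Lambda(d(w))+1$, with screening as in Lemma 10, and put $M=w+4^{-L}\Gamma_L$. Let $I$ be least with $\eta\le\beta^2/(BM^2)$, so that $2^I\le C(\ell+\log(M/w))$. Let $p$ be the probability that this sieve flips the label, and set
$$W=\max\{p,w\},\qquad n_m=\Big\lceil\frac{B\lambda\beta}{W\ell}\Big\rceil,\qquad t=\frac\lambda{n_m}\le\frac{W\ell}{B\beta}.$$

The event $\{Y_{m-1}=0,\ J\le q+w\}$ has probability at least $w+\zeta$, so $p\ge(1-c_0)(w+\zeta)$. By Lemmas 8 and 10,
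$$\mathbb P(\text{screened in sieve }m)\le12\beta+w+\mathbb P(|y|\le d(w))+C4^{-L}\Gamma_L\le CM .$$
Thus $W\le CM$. As $\ell\le M/\beta$, we get $t\eta\le\frac12$ for large $B$, so the test is admissible.

Since $\ell\le CR$, we have $n_mW\ge cB$, and the ceiling at most doubles $n_m$. In particular $n_m\le2B\lambda$, so running the earlier sieves on these arms costs $O(R\Phi)$. Using $\log(M/w)\le4^{-L}\Gamma_L/w$, the last sieve costs at most
$$Cn_m\Big(\Gamma_L+4^Lp\,\big(\ell+4^{-L}\Gamma_L/w\big)\Big)\le CR\Big(4^L+\frac{\Gamma_L}{w\ell}\Big)\le CR\Phi .$$

Suppose that $N_1$ of these $n_m$ arms pass and $N_2$ are screened. Then $S-S_1\ge N_1\log(1+t)-2t\eta N_2$. For large $B$, Markov's and Chebyshev's inequalities show that, with probability at least $0.98$,
$$2t\eta N_2\le\lambda\beta/10\qquad\text{and}\qquad N_1\ge n_m(p-c_0W).$$
We claim that on this event $N_1\log(1+t)\ge\lambda(\zeta+\beta/2)$.

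- Suppose that $W\le30\beta$. Then $t\le C/B$, so $\log(1+t)\ge(1-c_0)t$. The left side is at least $\lambda(p-2c_0W)\ge\lambda(\zeta+\beta-102c_0\beta)$, which suffices.
- Suppose that $\omega:=W/\beta>30$. Then $p-c_0W\ge W/2$ and $t\le t_0:=\omega\log(e\omega)/B$. The left side divided by $\lambda\beta$ is at least $\frac\omega2\frac{\log(1+t_0)}{t_0}$. This exceeds $13$ if $t_0\le0.1$. If $t_0>0.1$, it is at least $\frac{B\log(1+t_0)}{2\log(eBt_0)}$, which exceeds $13$ for large $B$, uniformly in $t_0$. Since $\zeta\le12\beta$, the claim follows.

Together with (9), this gives $S\ge0.3\lambda\beta\ge R$ with probability at least $0.97$. Markov's inequality converts the expected cost into the stated cap. The cost estimates above also prove (8). Finally, $1/\beta$ and every $4^L$ are at most $e^{CR}$, so the test lies in $\mathcal T_R$ when $C_2$ is large. ∎

## Appendix B. Proof of Theorem 3 (Instance-Dependent Upper Bound)

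### B.1 Proof of Lemma 1 (Pilot)

Cap every test in $\mathcal T_R$ at $tR$ pulls, rejecting if it needs more. Lemma 11 gives the required error bound. We evaluate all these tests on shared data.

Assign precision $l$ to screening stage $l$, and precision $L$ to the confirmation stages. A stage of precision $l$ compares an average of at least $4^l$ rewards with a point within $9\cdot2^{-l}$ of $x$. For a large constant $C_4$ and $P=C_4R^2$, a test uses at most $P4^l$ rewards of precision $l$ from any one arm.

For each $k,L\le C_2R$, build a table using $P^3Rt$ pulls, as follows. Draw arms one after another. For each arm and $l=0,\dots,L$, collect a block of $P4^l$ rewards. Move to the next arm early if the block average differs from $x$ by more than $P2^{-l}$.

To *replay* a test, take the arms for $D_k$ from table $(k,\max_{k'\le k}L_{k'})$, and feed each stage unused rewards from the block of its precision. If that block was skipped after an early move, answer the comparison according to the side of $x$ on which the last block average fell. Such stages still count toward the cap. Reject if a table runs out.

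Complete the tables hypothetically with all missing blocks and arms. This couples the replay with a true run. The two agree unless a table runs out or a skipped comparison is answered wrongly. A block average is within $2^{-l}$ of $\mu$ except with probability $2e^{-P/2}$. If it is, an early move at level $l$ implies that $\mu$ is on the indicated side with $|y|>(P-1)2^{-l}$. Each skipped comparison is then wrong with probability at most $e^{-P}$. A test involves at most $e^{CR}$ blocks and comparisons, so a wrong answer has probability at most $0.01$.

Any block with $2^{-l}\le|y|/(2P)$ causes an early move with probability at least $\frac78$. An arm in table $(k,L)$ therefore costs at most $CP^3\Gamma_L$ in expectation. If $t\ge Ch$, then (8) and Markov's inequality show that the test of Proposition 12 exhausts a table with probability at most $0.01$. Its replay thus accepts with probability at least $0.88$. For every test, the acceptance probability of the replay exceeds the true one by at most $0.01$.

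Repeat the construction $CR^3$ times independently, and return any test whose replay accepts at least half of the time. By Hoeffding's inequality, all the frequencies are within $0.1$ of their means with probability at least $1-e^{-3R}$. Both assertions hold on this event. The number of pulls is $O(R^3\cdot R^2\cdot P^3Rt)=O(tR^{12})$. ∎

### B.2 Analysis of the Search

The next lemma is proved in Appendix D.4, independently of this subsection.

**Lemma 13.** *There is a constant $C_*\ge1$ with the following property. If $x,x'\in[0,1)$, $h=h(F,q,x)<\infty$ and $x'\ge x-(C_*h)^{-1/2}$, then $h(F,q,x')\le C_*h$.*

Let $(G^*,x^*)$ have value at most $2H$ in (6), and consider a round with $T\ge CH$. The round makes at most $e^{2R}$ calls to Pilot, so all their guarantees hold with probability at least $1-e^{-R}$. Assume that they do.

By Lemma 13, every grid point $x\ge\lfloor Tx^*\rfloor/T$ satisfies $\sum_{G\ne G^*}h_G^\downarrow(x)\le2C_*H$. For the candidate $G^*$, every scan at such a point succeeds, and hence $\hat x\le x^*$. Lemma 13 for the reflected reservoir gives $h_{G^*}^\uparrow(\hat x)\le2C_*H$, so $G^*$ obtains all its tests.

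Step 2 therefore has a candidate. Each of its tests accepts with probability at least $\frac14$, so verification fails with probability at most $Ke^{-n/32}$. Altogether, the round stops with probability at least $0.9$.

Every round uses at most $CT(\log\frac1\delta+KR^{13})$ pulls. Since $T$ doubles while the probability of continuing falls by a factor of ten, summing over the rounds gives the first bound.

For the variant, choose $(G^*,x^*)$ with value at most $2H^\circ$ and $F_{G^*}(x^*)\le q_-$. Including $G^*$ in a scan at most doubles the budget bound, so again $\hat x\le x^*$. At $\hat x$, the group $G^*$ cannot receive a test, because that test would accept with probability both at least $\frac14$ and at most $e^{-R}$. It is therefore the group left over. The rest of the argument is unchanged, and the factor $K$ disappears from the cost of a round.

Finally, let $\epsilon=\Delta=0$. A pair $(G,x)$ of finite value has $x>0$, because $h^\downarrow_{G'}(0)=\infty$. Finiteness of $h_G^\uparrow(x)$ then gives $F_G(x)<q_+=q_-$. Hence $H^\circ=H$. ∎

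## Appendix C. Proof of Theorem 4 (Worst-Case Upper Bound)

**Lemma 14.** *Let $0\le a<b\le1$ and $0<w\le\bar q$. Call a reservoir* low *if $\mathbb P(\mu\le a)\ge q+w$, and* high *if $\mathbb P(\mu<b)\le q-w$. These cases can be distinguished with error probability at most $\frac13$ using at most $C\bar q\,w^{-2}(b-a)^{-2}$ pulls.*

*Proof.* By reflection, assume that $q\le\frac12$. A *toss* of an arm is a run of the confirmation phase with anchor $a$, dyadic $s\in(\frac{b-a}2,b-a]$, and the least $I$ with $\eta\le q/4$. Heads means passing. By Lemma 9, the heads probability $g(\mu)$ is at least $0.9$ for $\mu\le a$ and at most $q/4$ for $\mu\ge b$. A toss costs at most $Cs^{-2}(1+g(\mu)\log\frac eq)$ in expectation. In the high case, $\bar g:=\mathbb Eg(\mu)\le2q$.

First toss $n=\lceil C/q\rceil$ new arms once each, answering "low" as soon as $4qn$ heads occur. By Wald's identity, this costs $O(s^{-2}/q)$ in expectation. It answers "low" with probability at least $0.99$ if $\bar g\ge8q$, and at most $0.01$ in the high case. We may now assume that $\bar g\le8q$, so that a toss costs $O(s^{-2})$ on average.

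For one arm, let $\hat g_i$ be the frequency of heads in $2^i$ fresh tosses. Put $\vartheta_i=\frac16(1-2^{-i/4})$ and $Y_{-1}=0$, and define
$$Y_i=\mathbf 1\big\{\hat g_i\ge\tfrac12+(1-2Y_{i-1})\vartheta_i\big\},\qquad i\ge0 .$$
For $i\ge1$, a change of label requires $|\hat g_i-\hat g_{i-1}|\ge\vartheta_i-\vartheta_{i-1}\ge c2^{-i/4}$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E[|\hat g_i-g|^8\mid\mu]\le Cg\,2^{-4i}$. Hence $\mathbb P(Y_i\ne Y_{i-1})\le Cq4^{-i}$, and this also holds for $i=0$.

The labels therefore converge. Their limit is $1$ if $\mu\le a$ and $0$ if $\mu\ge b$. It suffices to estimate the mean of this limit to within less than $w$.

Estimate $\mathbb E[Y_i-Y_{i-1}]$ from $\lceil Cqw^{-2}2^{-3i/2}\rceil$ new arms, for every $i$ with $4^i\le Cq/w$, and add the estimates. The bias is at most $w/2$, the variance is at most $w^2/400$, and the number of tosses is $O(q/w^2)$. Markov's inequality allows us to cap the number of pulls. ∎

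**Estimating a quantile.** Given an accuracy $\Delta'\in(0,1)$ and a confidence $\delta'$, start with the interval $[0,1]$ and perform $n=\lceil\log_{3/2}(1/\Delta')\rceil$ steps. At step $i$, trisect the interval at $a<b$ and apply Lemma 14, amplified by majority vote to error $\delta'2^{i-n-1}$. Discard the top third on "low" and the bottom third on "high".

With probability at least $1-\delta'$, the left endpoint stays at most $Q(q+w)$ and the right endpoint stays at least $Q(q-w)$. The final right endpoint $\hat z$ then satisfies
$$Q(q-w)\le\hat z\le Q(q+w)+\Delta'. \tag{10}$$
The costs of the steps sum to at most $C\bar q\,(w\Delta')^{-2}\log\frac2{\delta'}$.

**Median elimination.** For $i\ge1$, set
$$w_i=\tfrac\epsilon{20}(0.9)^{i-1},\qquad\Delta_i=\tfrac\Delta{10}(0.9)^{i-1},\qquad\delta_i=\tfrac\delta3\,2^{-i}.$$
Let $p_1=1-\alpha-\epsilon/2$ and $p_{i+1}=p_i+2w_i\le1-\alpha+\epsilon/2$. In round $i$, compute (10) for every surviving group with $(q,w,\Delta',\delta')=(p_i+w_i,w_i,\Delta_i,\delta_i)$. Keep the half with the largest estimates, rounding up, and stop when one group remains.

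Let $V_i$ be the largest value of $Q_G(p_i)$ among the groups entering round $i$. If $V_{i+1}<V_i-\Delta_i$, then (10) failed either for the maximizer or for every group kept. By Markov's inequality, this has probability at most $3\delta_i$. Summing over the rounds proves (1) with probability at least $1-\delta$.

Round $i$ costs at most $CK\bar\alpha(\epsilon\Delta)^{-2}(2\cdot0.9^4)^{-i}(i+\log\frac1\delta)$. These costs are summable because $2\cdot0.9^4>1$. ∎

## Appendix D. Proof of Theorem 5 (Instance-Dependent Lower Bound)

### D.1 Analysis of a Single Arm

Give each arm a Brownian path with drift $\phi(\mu)/\kappa$, and let a pull reveal the next segment of length $\kappa^2$. By Assumption 2, the rewards can be generated from these segments.

Fix $x$ and subtract the drift $\phi(x)/\kappa$. An arm with $y=\mu-x$ then has a path $X$ with drift $z$, where $|z|\le|y|$. Denote its law by $\mathbb P_y$. For a bounded stopping time $\theta\ge1$, let
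$$\mathcal L_y=e^{zX_\theta-z^2\theta/2},\qquad\mathcal L_F=\int\mathcal L_{\mu-x}\,F(d\mu),\qquad\mathrm{KL}_\theta(F\|F')=\mathbb E_0\Big[\mathcal L_F\log\frac{\mathcal L_F}{\mathcal L_{F'}}\Big].$$

Define $\sigma_{-1}=0$ and $\sigma_l=4^l\wedge\inf\{t:|X_t|\ge2^l\}$. The *resolution* reached by the arm is $N=\min\{l\ge0:\theta\le\sigma_l\}$. We use two facts:

- **(F1)** If $|y|\le2^{-l}$, then up to time $\sigma_l$ the log-likelihood ratio of $\mathbb P_y$ to $\mathbb P_0$ is at most $\frac32|y|2^l\le\frac32$ in absolute value.
- **(F2)** If $t\ge\sigma_{n-1}$ and $n\ge1$, then $2^n\le2\max\{\sqrt t,\ \sup_{t'\le t}|X_{t'}|\}$.

**Lemma 15 (Cost).** $\mathbb E_0[\Gamma_N]\le C\,\mathbb E_F[\theta]$.

*Proof.* Let $p_n=\mathbb P_0(N=n)$, $\bar p_l=\sum_{n\ge l}p_n$ and $\tilde p_l=\sum_{n\ge l}2^{l-n}p_n$. Fix $y$ and let $l=\Lambda(y)$. By (F2), Doob's inequality and (F1),
$$\mathbb E_0[4^{N\wedge l}]\le1+C\,\mathbb E_0[\theta\wedge\sigma_l]\le C\,\mathbb E_y[\theta]. \tag{11}$$
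The case $y=0$ follows by letting $l\to\infty$.

Now suppose that $l<\infty$ and $\bar p_l>0$. The event $E=\{N\ge l\}=\{\theta>\sigma_{l-1}\}$ is determined at time $\sigma_{l-1}$, so $\mathbb P_y(E)\asymp\bar p_l$. Put $t=4^{-l}\mathbb E_y[\theta\mid E]$. Optional stopping from time $\sigma_{l-1}$ and Doob's inequality give
$$\mathbb E_y[\log\mathcal L_y\mid E]\le\tfrac32+\tfrac t2,\qquad\mathbb E_y\Big[\sup_{t'\le\theta}|X_{t'}|\ \Big|\ E\Big]\le2^l(1+t+2\sqrt t).$$
By (F2), $\mathbb E_y[N-l\mid E]\le\mathbb E_y[2^{N-l}\mid E]\le C(1+t)$. Jensen's inequality now yields
$$\tilde p_l=\mathbb E_y[2^{l-N}\mathcal L_y^{-1}\mathbf 1_E]\ge\bar p_l\,e^{-C(1+t)} .$$
Combining this with (11) gives
$$4^l\bar p_l\log(e\bar p_l/\tilde p_l)\le C\,\mathbb E_y[\theta]. \tag{12}$$

For each $n$ with $p_n>0$, bound $\Gamma_n$ using the weights $\pi_n=\frac12$ and $\pi_k=\tilde p_k\bar p_n/(8\bar p_k^2)$ for $k<n$. They sum to at most one, because
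$$\sum_{k<n}\frac{\tilde p_k}{\bar p_k^2}\le2\sum_j\frac{p_j}{\bar p_{j\wedge n}^2}\le2\sum_{j<n}\Big(\frac1{\bar p_{j+1}}-\frac1{\bar p_j}\Big)+\frac2{\bar p_n}\le\frac4{\bar p_n}.$$
With these weights, the contribution of $y$ to $\sum_np_n\Gamma_n$ is at most
$$\log(2e)\,\mathbb E_0[4^{N\wedge l}]+4^l\sum_{n>l}p_n\Big(\log\frac{8e\bar p_l}{\tilde p_l}+\log\frac{\bar p_l}{\bar p_n}\Big).$$
We have $\sum_{n\ge l}p_n\log(\bar p_l/\bar p_n)\le\int_0^{\bar p_l}\log(\bar p_l/v)\,dv=\bar p_l$. By (11) and (12), the contribution is therefore at most $C\,\mathbb E_y[\theta]$. Averaging over $F$ completes the proof. ∎

Write $y(j)=Q(j)-x$ and $\psi(a,b)=a\log(a/b)-a+b$. Integrals below are over the index $j$.

**Lemma 16 (Information).** *Let $F'$ assign density $v(j)>0$ to index $j$, and place the remaining mass $b=1-\int v\ge0$ at $x$. Put $\mathcal I_n=\{j:|y(j)|\le2^{-n}\}$, $m_n=|\mathcal I_n|$ and $m_n'=b+\int_{\mathcal I_n}v$. Then $\mathrm{KL}_\theta(F\|F')\le C\,\mathbb E_0[\Xi_N]$, where, with $0/0=0$,*
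$$\Xi_n=\int_{\mathcal I_n^c}\psi(1,v)+\frac{(m_n'-m_n)^2}{m_n'}+\frac1{m_n'}\Big(2^n\int_{\mathcal I_n}|y|\,|v-1|\Big)^2 .$$

*Proof.* The divergence equals $\mathbb E_0[\psi(\mathcal L_F,\mathcal L_{F'})]$. Since $\psi$ is convex and homogeneous,
$$\psi(\mathcal L_F,\mathcal L_{F'})\le\int_{\mathcal I_N^c}\psi(1,v)\mathcal L_y+\psi(U,U'),\qquad U=\int_{\mathcal I_N}\mathcal L_y,\quad U'=b+\int_{\mathcal I_N}v\mathcal L_y .$$
The event $\{j\notin\mathcal I_N\}$ equals $\{\theta>\sigma_{\Lambda(y(j))}\}$. By (F1), $\mathbb E_0[\mathcal L_{y(j)}\mathbf 1\{j\notin\mathcal I_N\}]\le C\,\mathbb P_0(j\notin\mathcal I_N)$, which handles the first term.

For the second term, use $\psi(U,U')\le(U-U')^2/U'$. By (F1), $U'\ge cm_N'$, and $|\mathcal L_y-1|\le C2^N|y|$ on $\mathcal I_N$. Hence $|U-U'|\le|m_N'-m_N|+C2^N\int_{\mathcal I_N}|y||v-1|$. ∎

### D.2 An Alternative Reservoir

Say that $F'$ is *$T$-close* to $F$ if $\mathrm{KL}_\theta(F\|F')\le C_5\,\mathbb E_F[\theta]/T$ for every bounded stopping time $\theta\ge1$. Here $C_5$ is a large constant. This notion does not depend on the centering $x$.

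**Proposition 17.** *Let $x\in[0,1)$, and let $T$ be finite with $0<T\le h(F,q,x)$. Some reservoir that is $T$-close to $F$ assigns mass less than $q$ to $\{\mu<x-2T^{-1/2}\}$.*

*Proof.* Put $\rho=2T^{-1/2}$. If $d(w)\le\rho$ for all $w>0$, then $\mathbb P(y<-\rho)\le q$. In that case we mix $F$, with weight $e^{-1/T}$, with an atom at $x$. The divergence is at most $1/T$, as required. From now on, assume that $d(w)>\rho$ for some $w>0$.

**Choice of scale.** Let $\beta$ be the largest dyadic number for which the last two terms of (3) sum to at least $T/2$. It exists because $\Gamma\ge1$, and it satisfies $\beta<q$. The inequality $\Phi(2\beta,w)\ge T$ gives
$$\Gamma(d(w))\ge\frac T4\,w\log\frac{ew}{2\beta}\qquad\text{whenever }w\ge2\beta\text{ and }d(w)>\rho. \tag{13}$$
We are in *Case I* if $\Gamma(d(-\beta))\ge T\beta/1024$, and in *Case II* otherwise.

**Reweighting.** In Case I, let $f=0$. In Case II, write $a_u=\sqrt{u\Gamma(r(u))}$. Then $A(\beta)\ge\beta\sqrt T/2$. Since $r(u)\ge d(-\beta)$, the terms with $u\le8\beta$ contribute at most $\beta\sqrt T/4$ to this sum.

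Partition the dyadic $u\in[16\beta,\bar q)$ according to $\lfloor\log_2\Gamma(r(u))\rfloor$, and let $\mathcal U$ contain the largest member of each class. The sum of the $a_u$ over a class is at most five times its retained term. Therefore
$$\sum_{u\in\mathcal U}a_u\ge\frac{\beta\sqrt T}{20},\qquad\sum_{u\in\mathcal U:\ r(u)>2^{-n}}\Gamma(r(u))\le4\Gamma_n\quad\text{for all }n. \tag{14}$$

For $u\in\mathcal U$, move mass
$$\gamma_u=\frac{3\beta a_u}{\sum_{u'\in\mathcal U}a_{u'}}\le\frac{60a_u}{\sqrt T}$$
uniformly from the indices $[q-u,q-u/2]$ to the indices $[q+u/2,q+u]$. These intervals are disjoint up to endpoints. The resulting index density $1+f$ has $|f|\le\frac12$.

**Thinning.** An index $j=q+w$ is *thinned* if $d(w)>\rho$ and either $w\ge2\beta$, or Case I holds and $-\beta\le w<2\beta$. Set $k(j)=(\beta/w)^2$ for the first kind, $k(j)=\frac1{12}$ for the second kind, and $k(j)=1$ for all other indices. By (13) and the definition of Case I,
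$$\Gamma(d(w))\ge cT|w|\qquad\text{at every thinned index.} \tag{15}$$

Define $F'$ as in Lemma 16, with $v=(1+f)k$. In Case I, its mass on $\{y<-\rho\}$ is at most $(q-\beta)+\frac\beta4+\frac\beta2$. In Case II, it is at most $(q+2\beta-3\beta)+\frac{3\beta}4$. Both are less than $q$.

**Closeness.** By Lemmas 15 and 16, it suffices to prove that $\Xi_n\le C\Gamma_n/T$ for every $n$.

A thinned index outside $\mathcal I_n$ has $\Gamma(d(w))\le\Gamma_n$. If it is of the first kind, (13) gives $\int_{q+2\beta}^{q+w}\log\frac1k\le2w\log\frac w\beta\le8\Gamma_n/T$. If one of the second kind exists, then $\beta\le C\Gamma_n/T$. Hence
$$\int_{\mathcal I_n^c}\log\frac1k\le\frac{C\Gamma_n}T,\qquad b_n:=\int_{\mathcal I_n^c}(1+f)(1-k)\le\frac{C\Gamma_n}T .$$

Write $f=f_1+f_2$, where $f_1$ collects the moves with $r(u)>2^{-n}$. By (14), $\int f_1^2=\sum4\gamma_u^2/u\le C\Gamma_n/T$, the sum being over those moves. The function $f_2$ has integral zero and is supported in $\mathcal I_n$. It follows that
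$$m_n'-m_n=\int_{\mathcal I_n}f_1+b_n,\qquad m_n'\ge\frac{m_n}2+b_n .$$
The first term of $\Xi_n$ is at most $C\Gamma_n/T$, because $\psi(1,v)\le2f^2+\log\frac1k$. By Cauchy–Schwarz, the second term is at most $4\int f_1^2+2b_n\le C\Gamma_n/T$.

For the third term, use $|v-1|\le|f_1|+|f_2|+\frac32\mathbf 1\{k<1\}$. Lemma 8 gives $4^ns^2\Gamma(s)\le2\Gamma_n$ for $s\le2^{-n}$. Each of the three parts contributes at most $C\sqrt{m_n\Gamma_n/T}$ to $2^n\int_{\mathcal I_n}|y||v-1|$:

- For $f_1$, this follows from Cauchy–Schwarz.
- A move $u$ in $f_2$ contributes at most $2^{n+1}\gamma_ur(u)\le C\sqrt{u\Gamma_n/T}$. These moves have dyadic $u\le m_n/2$, so the sum is geometric.
- A thinned index in $\mathcal I_n$ has $2^nd(w)\le C\sqrt{\Gamma_n/(T|w|)}$ by (15). The integral of $|w|^{-1/2}$ over a set of measure at most $m_n$ is at most $C\sqrt{m_n}$.

Squaring and dividing by $m_n'\ge m_n/2$ completes the proof. ∎

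### D.3 Analysis of All Arms

Let $\tau_G$ be the number of pulls from group $G$.

**Lemma 18.** *For each $G$ in a set $\mathcal G'$, let $F_G'$ be $T_G$-close to $F_G$. Let $F_G''$ be obtained from $F_G'$ by moving every mean by at most $4T_G^{-1/2}$ within $[0,1]$. Leave the other groups unchanged, and denote the three resulting laws by $\mathbb P,\mathbb P',\mathbb P''$. Let $E$ be the event that an algorithm stops with an output in a given set. If $\mathbb P(E)\ge0.4$ and $\mathbb P''(E)\le\delta\le0.01$, then*
$$M:=\sum_{G\in\mathcal G'}\frac{\mathbb E[\tau_G]}{T_G}\ge c\log\frac1\delta .$$

*Proof.* Let $E'=E\cap\{\sum_{G\in\mathcal G'}\tau_G/T_G\le10M\}$, so that $\mathbb P(E')\ge0.3$. In both changes of measure below, we first truncate at a finite number of pulls and then pass to the limit.

The likelihood ratio of $\mathbb P$ to $\mathbb P'$ is a product over the arms. As in Lee and Valiant (2021), fix one arm and condition on the algorithm's randomness and on the complete paths of all other arms. The time for which this arm is observed is then either identically zero or a bounded stopping time $\theta\ge1$ of its own path. Applying closeness and summing over the arms gives
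$$\mathrm{kl}\big(\mathbb P(E'),\mathbb P'(E')\big)\le CM ,$$
where $\mathrm{kl}$ is the binary relative entropy.

Next, couple the means under $\mathbb P'$ and $\mathbb P''$, and condition on them. Pull $i$ is then a Gaussian observation shifted by some $\chi_i$, where $|\chi_i|\le4\kappa T_G^{-1/2}$ for a pull from $G\in\mathcal G'$, and $\chi_i=0$ otherwise. If $\mathcal R$ is the likelihood ratio process of $\mathbb P'$ to $\mathbb P''$, then $\mathcal R^2\exp(-\sum_i\chi_i^2)$ is a nonnegative mean-one martingale under $\mathbb P''$. On $E'$ we have $\sum_i\chi_i^2\le CM$, so Cauchy–Schwarz gives $\mathbb P'(E')\le\sqrt\delta\,e^{CM}$.

If $e^{CM}>\delta^{-1/8}$, we are done. Otherwise $\mathbb P'(E')\le\delta^{3/8}<0.18$, and $CM\ge\mathrm{kl}(0.3,\delta^{3/8})\ge c\log\frac1\delta$. ∎

### D.4 Proof of Lemma 13

The function $h$ does not depend on the reward family, so we may use unit-variance Gaussian rewards. Suppose that $h(F,q,x')\ge T:=C_*h$. Apply Proposition 17 at $x'$, and then raise all means by $4T^{-1/2}$, clipping at $1$. Since $x<1$ and $x\le x'+T^{-1/2}$, the resulting reservoir has $F''(x)<q$.

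For large $R$, take the test of Proposition 12 at $x$, capped at $C_3hR$ pulls. Lemmas 11 and 18 give $C_3hR/T\ge cR$. This is false when $C_*>C_3/c$. ∎

### D.5 Completing the Proof of Theorem 5

We prove the bound on $\mathbb E[\tau]$ for any $\delta$-correct algorithm that answers with probability at least $0.8$ on the given instance, allowing it to give up otherwise. The second assertion then follows by truncation at $t$ pulls. Assume that $\mathbb E[\tau]<\infty$, and put $T=H/2$.

Take a grid from $\Delta$ to $1$ with spacing at most $T^{-1/2}$. For every $G$, we have $h_G^\uparrow(\Delta)=0$ and $h_G^\uparrow(1)\ge H$. There are therefore consecutive grid points $x_G<x_G^+$ with $h_G^\uparrow(x_G)\le T<h_G^\uparrow(x_G^+)$.

**Lowering $G$.** Apply Proposition 17 to $\check F_G$ at $1-x_G^++\Delta$, and reflect back. Then lower all means by $3T^{-1/2}$, clipping at $0$. The result has mass less than $1-q_+$ above $x_G-\Delta$, so $Q_G''(q_+)\le x_G-\Delta$.

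**Raising a competitor of $G$.** By (6), the numbers $T_{G'}=\min\{h_{G'}^\downarrow(x_G),H\}$, for $G'\ne G$, sum to at least $H/2$. Hence some group $\iota=\iota(G)\ne G$ has $\mathbb E[\tau_\iota]/T_\iota\le2\,\mathbb E[\tau]/H$. Apply Proposition 17 to $F_\iota$ at $x_G<1$ with parameter $T_\iota$. Then raise all means by $3T_\iota^{-1/2}$, clipping at $1$. This gives $Q_\iota''(q_-)>x_G$.

**The alternative instance.** If some group $G$ is returned with probability at least $0.4$, let $\mathcal S=\{G\}$. Otherwise, let $G$ maximize $x_G$ and let $\mathcal S=\mathcal G\setminus\{\iota(G)\}$. In both cases the output lies in $\mathcal S$ with probability at least $0.4$, and $x_{G'}\le x_G$ for all $G'\in\mathcal S$.

Lower every group in $\mathcal S$ and raise $\iota(G)$. Every group in $\mathcal S$ now violates (1). Lemma 18 therefore gives
$$c\log\frac1\delta\le\sum_{G'\in\mathcal S}\frac{\mathbb E[\tau_{G'}]}T+\frac{\mathbb E[\tau_\iota]}{T_\iota}\le\frac{4\,\mathbb E[\tau]}H .\qquad∎$$

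## Appendix E. Examples and Comparison with Previous Bounds

### E.1 Proof of Corollary 6

We adapt the hard instance of Lau et al. (2023). Group $1$ is a point mass at $\frac12$. Every other group has mass $1-\alpha+2\epsilon$ at $\frac12-2\Delta$, and its remaining mass at $\frac12+2\Delta$.

Only group $1$ is correct, so a pair of finite value in (6) has $G=1$ and $\frac12-2\Delta<x\le\frac12+\Delta$. For any other group, a feasible pair in (4) has $\beta\le w\le3\epsilon$. All its means lie within $4\Delta$ of $x$, so $\Gamma(r(u))\ge c\Delta^{-2}$ for $u<\bar q$.

The largest dyadic $u<\bar q$ satisfies $u\ge7\bar\alpha/16\ge\beta$. Its term in $A(\beta)$ gives $h^\downarrow_{G'}(x)\ge c\bar\alpha/(\epsilon\Delta)^2$ for each $G'\ne1$. Summing over the groups and applying Theorem 5 proves the claim. ∎

### E.2 Proof of Corollary 7

Constants here depend on $\alpha$ and $D$. Consider one claim with $x<1$ and $g=x-Q(q)>0$. Lemma 8 and the choice $\pi_l=2^{l-L-1}$ give $\Gamma(s)\asymp1/s$. Also, $r(u)\asymp g+u$ for $u<\bar q$. Thus
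$$A(\beta)\asymp\sum_{\text{dyadic }u\in[\beta,\bar q)}\sqrt{\frac u{g+u}}\le C\log\frac eg .$$
Choosing $w=g/(2D)$ and $\beta\asymp w$ gives $h\le Cg^{-2}\log^2\frac eg$. Conversely, every feasible pair has $\beta\le Dg$, so $A(\beta)\ge c\log\frac eg$ for small $g$. For the remaining $g$, use $h\ge1$. Hence $h\asymp g^{-2}\log^2\frac eg$.

For the upper bound on $H$, take $G=G^*$, and let $x$ be $\Delta/2$ plus the midpoint of the two largest $(1-\alpha)$-quantiles. The claim for each $G'\ne G^*$ then has gap of order $g_{G'}$. The claim for $G^*$ has gap of order $\min_{G'\ne G^*}g_{G'}$.

For the lower bound, every pair $(G,x)$ of finite value has $x\le Q_{G^*}(1-\alpha)+D\epsilon+\Delta<1$. The claim for each $G'\ne G$ therefore has gap $O(g_{G'})$. If $G\ne G^*$, the term for $G^*$ covers the missing term for $G$. ∎

### E.3 Comparison with Lau et al. (2023)

Consider the instances of Corollary 7. The two-step bound of Lau et al. (2023, Section 3.4) sums over index cells of width $\epsilon$, each charged for order $\epsilon^{-1}\log\frac K\delta$ arms. In group $G$, order $g_G/\epsilon$ cells have gap $O(g_G)$. Their bound is thus at least of order
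$$\sum_{G\ne G^*}\frac{\log^2(1/\delta)}{\epsilon^2g_G}.$$

Their multi-step method (Section 3.5) can replace $\epsilon$ by a group-dependent value of order at most $g_G$. This leaves at least order $\sum_{G\ne G^*}g_G^{-3}\log^2\frac1\delta$. By Theorems 3 and 5, the optimal leading term is instead of order
$$\sum_{G\ne G^*}\frac{\log^2(e/g_G)}{g_G^2}\,\log\frac1\delta .$$
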